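# How Many Datasets Tell Two Sources Apart? Logarithmic Bounds for Joint Independent Subspace Analysis with Analytic Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lahat and Jutten showed that Gaussian joint independent subspace analysis (JISA), with irreducible sources and nonsingular cross-covariances, fails to be identifiable exactly when two sources are equivalent by coupled congruence. We ask how many datasets must be examined together to rule out this equivalence. We assume that the source covariances depend analytically on a dataset parameter that ranges over a connected domain. If two inequivalent $m$-dimensional sources are equivalent on every $t$ datasets, we prove that $2m^2\ge(3/2)^{t-1}$. Hence, $O(\log m)$ generic datasets always suffice. This order is optimal: for infinitely many $m$, we construct a model that is non-identifiable from every $2\log_2m+2$ datasets and identifiable from every $2\log_2m+3$. For covariances that are merely smooth, at least $m$ datasets may be needed. For joint block diagonalization, we obtain a sharp bound. Two inequivalent sequences of positive-definite $m\times m$ matrices remain inequivalent after compression to $\lfloor2\log_2m\rfloor+2$ generic positive combinations, and this number cannot be lowered when $m$ is a power of 16.**

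***Index Terms*—Blind source separation, identifiability, coupled decompositions, joint block diagonalization, matrix invariants, Clifford algebras, data fusion.**

## I. Introduction

This paper concerns the number of datasets on which the identifiability of joint independent subspace analysis (JISA) depends. In JISA, each of $K$ datasets is a mixture of independent multivariate sources, and each source is correlated across the datasets. For Gaussian sources with independent and identically distributed (i.i.d.) samples, Lahat and Jutten [1] reduced identifiability, under regularity assumptions, to one condition: no two sources may be equivalent by coupled congruence.

This condition involves all $K$ datasets at once. In [1, Sec. VIII-C], the authors ask whether it can be read off from pairs of datasets, through the generalized eigenvalue decomposition (GEVD). They observe that pairs yield only a sufficient condition. This leaves open what should replace the number two. How far can their criterion be localized?

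For an arbitrary list of datasets, the number can be as large as the source dimension $m$ (Example VII.1). Often, however, the datasets belong to one family, indexed by a frequency, a sensor position, or the parameters of a subject. We show that the worst-case number is $\Theta(\log m)$ when the covariances are analytic in this index. Our contributions are as follows.

1. Two inequivalent analytic sources that are equivalent on every $t$ datasets must have dimension exponential in $t$ (Theorem V.1).
2. Exponential dimension is also enough. We construct models that switch from non-identifiable to identifiable at exactly $2\log_2m+3$ datasets, whichever datasets are chosen (Theorem V.3).
3. For the joint block diagonalization (JBD) criterion [1, Thm. VIII.3], $\lfloor2\log_2m\rfloor+2$ generic combinations of the covariance matrices suffice. This is exact for $m=16^h$ (Theorem VIII.1).

The two upper bounds on the number of datasets or matrices concern equivalence. They do not extend to verifying irreducibility (Example VII.2).

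### A. Notations

Matrices are in bold capitals, $\cdot^\top$ is the transpose, and $|\cdot|$ denotes Euclidean norm or cardinality. "Generic" means outside a set of Lebesgue measure zero. We often use the fact that a nonzero analytic function on a connected open set is nonzero at generic points.

The *rank* of a function of a row argument and a column argument is the supremum of the ranks of its finite submatrices. The rank of a block-triangular matrix is at least the sum of the ranks of its diagonal blocks.

### B. Outline

Section II formulates the problem, and Section III restates equivalence in terms of traces. Section IV reviews related work. Section V states the results on JISA, and Section VI gives the construction. Section VII shows the limits of the results through examples. Section VIII treats JBD, and Section IX concludes. The rank inequalities behind the bounds are proved in the appendices.

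## II. Problem Formulation

### A. JISA and Its Identifiability Criterion

The observations are $\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}$, $k=1,\dots,K$, with real nonsingular $\mathbf A^{[k]}$. Each $\mathbf s^{[k]}$ has $R$ segments, of lengths $m_1,\dots,m_R$. The $i$th segments of all datasets form the $i$th *source*. The sources are independent, zero-mean and Gaussian, with i.i.d. samples. Source $i$ has a positive-definite covariance with $m_i\times m_i$ blocks $\mathbf S_i^{[k,l]}$. The model is *identifiable* if the law of the observations determines the source subspaces in all datasets, up to relabeling the sources.

A source is *reducible* if there are splittings $\mathbb R^{m_i}=F_k\oplus F_k'$, with some $F_k\ne0$ and some $F'_l\ne0$, such that $\mathbf y^\top\mathbf S_i^{[k,l]}\mathbf y'=0$ for all $k,l$, $\mathbf y\in F_k$ and $\mathbf y'\in F'_l$. Two sources of equal dimension, with covariances $\mathbf S$ and $\mathbf S'$, are *equivalent* if

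$$\mathbf S'^{[k,l]}=\mathbf\Psi^{[k]}\mathbf S^{[k,l]}\mathbf\Psi^{[l]\top}\quad\forall k,l\tag{1}$$

for some nonsingular matrices $\mathbf\Psi^{[k]}$.

We call a model *regular* if its sources are irreducible and all blocks $\mathbf S_i^{[k,l]}$ are nonsingular. By [1, Thm. V.1], *a regular model is identifiable if and only if (iff) no two of its sources are equivalent*.

### B. Families of Datasets

Let $\Omega\subset\mathbb R^d$ be open and connected. Each $u\in\Omega$ labels a dataset.

**Definition II.1.** An $m$-dimensional *source on $\Omega$* is a pair of maps $\mathbf\Sigma(u),\mathbf C(u,v)\in\mathbb R^{m\times m}$ such that, for all distinct $u_1,\dots,u_K$, the blocks

$$\mathbf S^{[k,k]}=\mathbf\Sigma(u_k),\qquad\mathbf S^{[k,l]}=\mathbf C(u_k,u_l)\quad(k\ne l)$$

form a symmetric positive-definite matrix. The source is *analytic* if $\mathbf\Sigma$ and $\mathbf C$ are real-analytic on $\Omega$ and $\Omega^2$.

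A typical example is $\mathbf s(u)=\mathbf G(u)\mathbf z+\mathbf n_u$. Here, $\mathbf z$ is a Gaussian vector shared by all datasets, $\mathbf G$ is analytic, and $\mathbf n_u$ is a white component private to dataset $u$.

**Definition II.2.** A finite set $\mathcal D\subset\Omega$ *separates* two $m$-dimensional sources if their restrictions to $\mathcal D$ are not equivalent. Their *separation order* $\tau$ is the smallest size of such a set, with $\tau=\infty$ if there is none.

Supersets of separating sets are separating, and $\tau\ge2$. By the singular value decomposition, two datasets separate the sources iff the sources have different canonical correlations on them. The GEVD test therefore corresponds to $\tau=2$.

## III. Equivalence and Closed Walks

We use the real form of Specht's criterion [2]: two tuples of real symmetric matrices of the same size are simultaneously orthogonally similar iff every word has the same trace on both.

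For a source on $\Omega$, let

$$\mathbf B(u,v)=|u-v|^2\,\mathbf\Sigma(u)^{-1/2}\mathbf C(u,v)\mathbf\Sigma(v)^{-1/2}.$$

The scalar factor makes $\mathbf B(u,u)=\mathbf 0$. If the source is analytic, so is $\mathbf B$. Given a second source, with kernel $\mathbf B'$, define for $n\ge0$

$$\begin{aligned}F_n(u_0,\dots,u_n)={}&\operatorname{tr}\big[\mathbf B(u_0,u_1)\mathbf B(u_1,u_2)\cdots\mathbf B(u_n,u_0)\big]\\&-\operatorname{tr}\big[\mathbf B'(u_0,u_1)\mathbf B'(u_1,u_2)\cdots\mathbf B'(u_n,u_0)\big].\end{aligned}\tag{2}$$

In particular, $F_0=0$. The following fact is known (see [3]).

**Lemma III.1.** *A finite set $\mathcal D$ separates the sources iff some $F_n$ is nonzero at a point of $\mathcal D^{n+1}$.*

*Proof.* After whitening, (1) states that $\mathbf B'(u,v)=\mathbf O_u\mathbf B(u,v)\mathbf O_v^\top$ on $\mathcal D$, with orthogonal $\mathbf O_u$. This makes every $F_n$ vanish on $\mathcal D^{n+1}$.

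Conversely, suppose that they all vanish. Assemble the blocks into symmetric matrices $\mathbf B_{\mathcal D}$ and $\mathbf B'_{\mathcal D}$, and let $\mathbf E_u$ project onto block $u$. The tuples $(\mathbf B_{\mathcal D},(\mathbf E_u))$ and $(\mathbf B'_{\mathcal D},(\mathbf E_u))$ give the same trace to every word, so they are orthogonally similar. The similarity commutes with every $\mathbf E_u$, and is therefore block-diagonal. ∎

## IV. Previous Related Results

The criterion of [1] extends the conditions known for independent vector analysis, where $m=1$ [4]. It rests on a coupled version of Schur's lemma [5]. These works test equivalence on the whole collection of datasets. Bi et al. [6] study how the number of environments affects the sample complexity for scalar Gaussian sources, which is a different question from ours.

The closest results come from invariant theory. Domokos and Szabó [7] relate the number of factors needed to separate orbits to a Helly-type dimension of the group. For tuples of $m\times m$ matrices, polarization of separating invariants [8] shows that $m^2$ linear combinations suffice. The separating degree bound of Derksen and Makam [9] reduces this to $O(m\log m)$ matrices. All general bounds that we know of are at least linear in $m$. Corollary VIII.2 replaces them by $\lfloor2\log_2m\rfloor+1$ combinations.

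Our proofs use ranks of flattenings, following Nisan [10], who showed that these ranks sum to $2^r$ for the noncommutative $r\times r$ determinant. Lemma B.1 extends that lower bound to every nonzero multilinear form, of any degree, that vanishes on all subspaces of dimension below $r$. Such determinantal ideals are studied for other models of computation in [11]. Exponential rank bounds for multiples of the Vandermonde polynomial appear in [12]. They correspond to the case $n=r$ of Lemma A.1, whereas we need an arbitrary number $n$ of variables.

Finally, the subspaces in Section VI are classical equi-isoclinic subspaces of Hurwitz–Radon type [13]. We use them to show that our bounds have the right order.

## V. Main Results: The Separation Order

Let

$$t(m)=2+\left\lfloor\log_{3/2}(2m^2)\right\rfloor\le3.42\log_2m+3.71.$$

**Theorem V.1.** *If two $m$-dimensional analytic sources on $\Omega$ have finite separation order $\tau$, then*

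$$2m^2\ge(3/2)^{\tau-2}.\tag{3}$$

*Moreover, a generic set of $t(m)$ datasets separates them.*

The proof is in Appendix A. The bound does not depend on $d$ or on the complexity of the functions $\mathbf\Sigma$ and $\mathbf C$. It requires neither irreducibility nor nonsingular blocks.

**Corollary V.2.** *Consider $R$ analytic sources on $\Omega$, of dimensions at most $m$, and let $K\ge t(m)$. The following holds for generic $(u_1,\dots,u_K)$. If the JISA model on these datasets is regular, then it is identifiable iff its first $t(m)$ datasets separate every pair of sources of equal dimension.*

*Proof.* A pair with $\tau=\infty$ is equivalent on the $K$ datasets. A pair with $\tau<\infty$ is generically separated by the first $t(m)$ of them. Apply [1, Thm. V.1]. ∎

The next theorem shows that $t(m)$ cannot be replaced by $o(\log m)$, even when the parameter is scalar.

**Theorem V.3.** *Let $h\ge1$, $m=2^{4h-1}$, and $N=8h=2\log_2m+2$. There are two $m$-dimensional analytic sources on $\mathbb R$ with the following properties.*

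1. *They are equivalent on every set of at most $N$ datasets.*
2. *They are separated by every set of $N+1$ datasets.*
3. *Their JISA model is regular on every set of at least $N$ datasets.*

*In particular, the model is non-identifiable from any $N$ datasets and identifiable from any $N+1$.*

## VI. Construction: Proof of Theorem V.3

The real Clifford algebra on $N=8h$ generators is the full algebra of $16^h\times16^h$ real matrices [14]. We may take the generators $\mathbf\Gamma_1,\dots,\mathbf\Gamma_N$ to be anticommuting symmetric involutions. Their product $\mathbf\Gamma_0$ is another symmetric involution, and it anticommutes with each of them. For $x\in\mathbb R^{N+1}$, put $\mathbf\Gamma(x)=\sum_{j=0}^Nx_j\mathbf\Gamma_j$. Then

$$\mathbf\Gamma(x)\mathbf\Gamma(y)+\mathbf\Gamma(y)\mathbf\Gamma(x)=2\langle x,y\rangle\mathbf I,\qquad\mathbf\Gamma_0\mathbf\Gamma_1\cdots\mathbf\Gamma_N=\mathbf I.\tag{4}$$

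The matrices $\mathbf\Gamma(x)$, with $x$ in any fixed hyperplane, generate the full matrix algebra. Indeed, they represent a simple algebra of dimension $2^N=(16^h)^2$.

For unit $x$, the matrix $\mathbf P(x)=(\mathbf I+\mathbf\Gamma(x))/2$ is an orthogonal projector of rank $m$ in $\mathbb R^{2m}$. For unit $x$ and $y$, (4) gives

$$\mathbf P(x)\mathbf P(y)\mathbf P(x)=\tfrac12\big(1+\langle x,y\rangle\big)\mathbf P(x).\tag{5}$$

Let $x(u)$ be the normalization of $(1,u,\dots,u^N)$. Any $N+1$ distinct points of this curve are linearly independent, and no two are antipodal. Choose orthonormal bases $\mathbf V_\pm(0)$ of the ranges of $\mathbf P(\pm x(0))$, and set

$$\mathbf V_\pm(u)=\sqrt{\frac2{1+\langle x(u),x(0)\rangle}}\;\mathbf P(\pm x(u))\mathbf V_\pm(0).$$

By (5), $\mathbf V_\pm(u)$ is an analytic orthonormal basis of the range of $\mathbf P(\pm x(u))$. Our two sources are

$$\mathbf\Sigma_\pm(u)=2\mathbf I,\qquad\mathbf C_\pm(u,v)=\mathbf V_\pm(u)^\top\mathbf V_\pm(v).$$

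Each covariance is a Gram matrix plus the identity, hence positive-definite. Below, $x_k=x(u_k)$.

*Property 1.* Given at most $N$ datasets, choose a unit vector $\xi$ orthogonal to all $x_k$. The orthogonal matrix $\mathbf\Gamma(\xi)$ conjugates each $\mathbf P(x_k)$ to $\mathbf P(-x_k)$. Hence, (1) holds with $\mathbf\Psi^{[k]}=\mathbf V_-(u_k)^\top\mathbf\Gamma(\xi)\mathbf V_+(u_k)$.

*Property 2.* The same conjugation shows that a product of an odd number of matrices $\mathbf\Gamma(y_j)$ has trace zero whenever the $y_j$ lie in a hyperplane. Therefore, $\operatorname{tr}[\mathbf\Gamma(y_0)\cdots\mathbf\Gamma(y_N)]$ is alternating, and by (4) it equals $2m\det(y_0,\dots,y_N)$. Expanding the projectors, we obtain

$$\operatorname{tr}\prod_{k=0}^N\mathbf P(x_k)-\operatorname{tr}\prod_{k=0}^N\mathbf P(-x_k)=2^{1-N}m\det(x_0,\dots,x_N)\ne0.$$

The left-hand side is a positive multiple of $F_N(u_0,\dots,u_N)$, so Lemma III.1 applies.

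*Property 3.* All blocks are nonsingular, by (5). Suppose that the source "$+$" is reducible on at least $N$ datasets. Through $\mathbf V_+(u_k)$, we obtain splittings $G_k\oplus G'_k$ of the ranges of $\mathbf P(x_k)$, with $G_k\perp G'_l$ for all $k,l$. It follows that $\mathbf P(x_l)G_k\subset G_l$. Thus, $\sum_kG_k$ is a nonzero proper subspace invariant under every $\mathbf P(x_l)$. This is impossible, because these projectors generate the full matrix algebra. The source "$-$" is treated in the same way. ∎

## VII. Illustration: Limits of Theorem V.1

Both examples use sources of the form

$$\mathbf\Sigma(u)=2\mathbf I+\mathbf H(u)^2,\qquad\mathbf C(u,v)=\mathbf I+\mathbf H(u)\mathbf H(v),\tag{6}$$

with symmetric $\mathbf H(u)$. Suppose that $\mathcal D$ contains a point $u_0$ with $\mathbf H(u_0)=\mathbf 0$. Its blocks are $2\mathbf I$ and $\mathbf I$. These blocks force any reduction to use one orthogonal splitting of $\mathbb R^m$ in all datasets, and this splitting must be invariant under every $\mathbf H(u)\mathbf H(v)$ with $u,v\in\mathcal D$. Similarly, an equivalence between two such sources, both with $\mathbf H(u_0)=\mathbf 0$, must be a single orthogonal similarity between these products.

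**Example VII.1 (Smoothness is not enough).** Let $m\ge3$ and $\mathbf H_0=\mathbf I$. For $j=1,\dots,m$, let $\mathbf H_j=\mathbf e_j\mathbf e_{j+1}^\top+\mathbf e_{j+1}\mathbf e_j^\top$, where $\mathbf e_{m+1}=\mathbf e_1$. Take a smooth $b:\mathbb R\to[0,\frac12]$ supported in $(-\frac12,\frac12)$, with $b(0)=\frac12$. The first source has $\mathbf H(u)=\sum_{j=0}^mb(u-j)\mathbf H_j$. The second has $-\mathbf H_m$ in place of $\mathbf H_m$.

A set of fewer than $m$ datasets misses the support of $b(\cdot-j)$ for some $j\ge1$. Changing the signs of $\mathbf e_{j+1},\dots,\mathbf e_m$ is then an equivalence. Hence, $\tau\ge m$.

Now take $\mathcal D=\{-1,0,\dots,m\}$. All blocks are nonsingular, since $\|\mathbf H(u)\|\le\frac12$. Both sources are irreducible, since the $\mathbf H_j$ generate all matrix units. They are separated, since $\operatorname{tr}(\mathbf H_1\cdots\mathbf H_m)=1$ changes sign in the second source. This model is therefore regular and identifiable.

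**Example VII.2 (Irreducibility may need many datasets).** Take $\Omega=\mathbb R^m$, $m\ge2$, and $\mathbf H(u)=uu^\top$ in (6). This source is analytic. It is irreducible on $\{0,\mathbf e_1,\dots,\mathbf e_m,\sum_j\mathbf e_j\}$. However, it is reducible on every set of fewer than $m$ datasets, because a direction orthogonal to all their parameters splits off.

Thus, the $t(m)$ datasets in Corollary V.2 certify the identifiability of the full regular model. They need not form a regular model on their own.

## VIII. Discussion: A Sharp Bound for JBD

In piecewise stationary independent subspace analysis, a source is a sequence $\mathbf S^{(1)},\dots,\mathbf S^{(Q)}$ of real positive-definite $m\times m$ matrices. Two sequences are *congruent* if $\mathbf S'^{(q)}=\mathbf\Phi\mathbf S^{(q)}\mathbf\Phi^\top$ for all $q$ and one nonsingular $\mathbf\Phi$. For irreducible sources and nonsingular mixing, JBD is unique iff no two sources are congruent [1, Thm. VIII.3].

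Here, the matrices can be pooled. Write $\mathbf S(w)=\sum_qw_q\mathbf S^{(q)}$. A *compression to $t$ matrices* replaces each sequence by $\mathbf S(w_1),\dots,\mathbf S(w_t)$, with the same $w_j\in(0,\infty)^Q$ for all sources. The case $t=2$ is the usual reduction to a GEVD.

**Theorem VIII.1.**

1. *Two non-congruent sequences of real positive-definite $m\times m$ matrices remain non-congruent after a generic compression to $\lfloor2\log_2m\rfloor+2$ matrices.*
2. *If $m=16^h$, $h\ge1$, there are two irreducible non-congruent sequences that become congruent under every compression to $2\log_2m+1$ matrices.*

The proof is in Appendix B. It also yields a statement on matrix invariants.

**Corollary VIII.2.** *If two $Q$-tuples of complex $m\times m$ matrices are distinguished by the trace of some word, then so are the tuples formed by $\lfloor2\log_2m\rfloor+1$ generic linear combinations, with the same coefficients for both. This number cannot be lowered when $m$ is a power of two.*

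## IX. Conclusion

For analytic families of datasets, the equivalence in the criterion of [1] can be decided on $\Theta(\log m)$ generic datasets, and on no smaller order in the worst case. For JBD, we determined the exact number of generic combinations when $m$ is a power of 16. For JISA, we did not determine the leading constant: the coefficient of $\log_2m$ lies between $2$ and $3.42$. We conjecture that $\lfloor2\log_2m\rfloor+3$ generic datasets always suffice for analytic sources.

## Appendix A: Proof of Theorem V.1

Let $f$ be an analytic function on $\Omega^n$, and let $J$ be a nonempty interval of $\{1,\dots,n\}$. Fix the variables in $J$. Regard the variables before $J$ as the row argument, and those after $J$ as the column argument. We denote by $\rho_f(J)$ the supremum of the resulting rank over the fixed values.

Enlarging $J$ cannot increase $\rho_f(J)$. If $\rho_f(J)$ is finite, it is attained for generic fixed values, because minors are analytic in them.

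**Lemma A.1.** *Let $n,r\ge1$. Suppose that $f$ is analytic, is not identically zero, and vanishes at every point with fewer than $r$ distinct coordinates $u_p\in\Omega$. Then*

$$\sum_{p=1}^n\rho_f(\{p\})\ge(3/2)^{r-1}.$$

*Proof.* We may assume that all the ranks are finite. We prove, by induction on $r$, that there are weights $\nu_1,\dots,\nu_n\ge0$ such that

$$\sum_p\nu_p=(3/2)^{r-1},\qquad\rho_f(J)\ge2^{1-|J|}\,\nu_{\max J}\quad\text{for every }J.\tag{7}$$

Taking singletons gives the lemma. For $r=1$, put weight one on any position.

Let $r\ge2$. We build a set $I$ greedily. Start from $I=\{1\}$. For $p=2,\dots,n$, add $p$ to $I$ if $f$ does not vanish identically when the variables in $I\cup\{p\}$ are set equal. By construction,

$$f=0\quad\text{whenever }q\notin I\text{ and }u_p=u_q\text{ for all }p\in I\text{ with }p<q.\tag{8}$$

Since $r\ge2$, some position lies outside $I$.

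Let $f_a$ be the function of the remaining variables obtained by setting $u_p=a$ for all $p\in I$. For generic $a$, it is nonzero, and each of its ranks takes its maximal value over $a$. Denote these maximal values by $\rho'(\cdot)$. The function $f_a$ vanishes at points with fewer than $r-1$ distinct coordinates. By induction, there are weights $\nu'_p$, $p\notin I$, that satisfy (7) for $\rho'$ and $r-1$.

Put $\nu'_p=0$ for $p\in I$ and for $p=n+1$, and define

$$\nu_p=\nu'_p+\tfrac12\nu'_{p+1}.$$

Since $\nu'_1=0$, the total weight is multiplied by $3/2$.

Now let $y=\max J$ and $\ell=|J\setminus I|$. Restricting rows and columns gives two bounds:

$$\rho_f(J)\ge2^{1-\ell}\nu'_y,\qquad\rho_f(J)\ge2^{-\ell}\nu'_{y+1}.\tag{9}$$

Each is trivial if its weight is zero. Otherwise, the first follows from $\rho_f(J)\ge\rho'(J\setminus I)$, and the second from $\rho_f(J)\ge\rho'((J\cup\{y+1\})\setminus I)$. We distinguish three cases.

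*Case 1: $J$ meets $I$.* Then $\ell\le|J|-1$. Averaging the bounds in (9) gives $\rho_f(J)\ge2^{-\ell}\nu_y\ge2^{1-|J|}\nu_y$.

*Case 2: $J$ avoids $I$, and $y=n$ or $y+1\in I$.* Then $\nu_y=\nu'_y$, and the first bound in (9) suffices.

*Case 3: $y<n$ and $J\cup\{y+1\}$ avoids $I$.* Choose $a,b\in\Omega$ and the values in $J$ jointly generic. We select two groups of rows and two groups of columns:

- In the first row group and the first column group, all variables in $I$ equal $a$.
- In the second row group, all variables in $I$ equal $b$.
- In the second column group, all variables in $I$ equal $b$, and $u_{y+1}=a$.

The first diagonal block is a flattening of $f_a$, and has rank $\rho'(J)$. The second is a flattening of $f_b$, and has rank $\rho'(J\cup\{y+1\})$. The block formed by the first row group and the second column group is zero, by (8) with $q=y+1$. Therefore,

$$\rho_f(J)\ge\rho'(J)+\rho'(J\cup\{y+1\})\ge2^{1-|J|}\nu'_y+2^{-|J|}\nu'_{y+1}=2^{1-|J|}\nu_y.$$

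This proves (7). ∎

*Proof of Theorem V.1.* By Lemma III.1, there is a smallest $n\ge1$ such that $F_n$ is not identically zero on $\Omega^{n+1}$. Fix $u_0$ such that $f=F_n(u_0,\cdot)$ is nonzero. If $f$ is nonzero at a point, then its coordinates together with $u_0$ form a separating set. Hence, $f$ satisfies Lemma A.1 with $r=\tau-1$.

Choose $c\in\Omega$ at which all the ranks $\rho_f(\{p\})$ are attained. We form a block matrix with groups $p,q\in\{1,\dots,n\}$. Row group $p$ consists of the walks in $\Omega$ from $u_0$ to $c$ with $p$ steps. Column group $q$ consists of the walks from $c$ to $u_0$ with $n+1-q$ steps. Each entry is the trace difference (2) of the concatenated walk.

If $p<q$, the concatenated walk has fewer than $n+1$ steps, so the block vanishes by the minimality of $n$. The $p$th diagonal block has rank $\rho_f(\{p\})$.

On the other hand, every entry has the form $\operatorname{tr}(\mathbf X\mathbf Y)-\operatorname{tr}(\mathbf X'\mathbf Y')$. The $m\times m$ matrices $\mathbf X,\mathbf X'$ depend only on the row, and $\mathbf Y,\mathbf Y'$ only on the column. The whole matrix thus has rank at most $2m^2$, and

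$$2m^2\ge\sum_p\rho_f(\{p\})\ge(3/2)^{\tau-2}.$$

This proves (3), and so $\tau\le t(m)$.

Finally, take a separating set of $t(m)$ points and a closed walk on it for which (2) is nonzero. Keep the pattern of the walk fixed and let the points vary. We obtain a nonzero analytic function on $\Omega^{t(m)}$. It is nonzero at generic points, and Lemma III.1 completes the proof. ∎

## Appendix B: Proofs for Section VIII

Let $f$ be an $n$-linear form on a finite-dimensional real or complex space $W$. Its $z$th *flattening* has the first $z$ arguments as the row and the others as the column. Let $\mathcal R(f)$ be the sum of the ranks of the flattenings $z=0,\dots,n$.

**Lemma B.1.** *Let $n,r\ge1$. If $f\ne0$ vanishes whenever its arguments span a space of dimension less than $r$, then $\mathcal R(f)\ge2^r$.*

*Proof.* We use induction on $r$. For $r=1$, there are at least two flattenings, each of them nonzero.

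Let $r\ge2$. Let $k$ be the least integer such that $f$ is nonzero at a point with $n-k$ equal arguments, and let $a$ be their common value at one such point. Then $k\ge1$.

For $P=\{p_1<\dots<p_k\}$, let $f_P$ be the $k$-linear form obtained by setting all arguments outside $P$ equal to $a$. Every nonzero $f_P$ satisfies the hypothesis with $r-1$. It therefore suffices to find two nonzero forms $f_P,f_{P'}$ such that

$$\mathcal R(f)\ge\mathcal R(f_P)+\mathcal R(f_{P'}).\tag{10}$$

*Step 1: There are nonzero $f_P$ and $f_{P'}$ with $p_j<p'_j$ for all $j$.* By the minimality of $k$, for every $b\in W$,

$$f(b+\varepsilon v_1,\dots,b+\varepsilon v_n)=\varepsilon^kg_b(v_1,\dots,v_n)+O(\varepsilon^{k+1}),$$

where all coefficients are polynomial in $b$. The polynomial $g=g_a=\sum_Pf_P(v_{p_1},\dots,v_{p_k})$ is nonzero. Taking $b=a+\varepsilon w$ and comparing leading terms gives

$$g(v_1+w,\dots,v_n+w)=g(v_1,\dots,v_n).$$

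Hence, the symmetric $k$-linear form $\widehat g$ on $W^n$ that polarizes $g$ vanishes when one of its arguments is a constant sequence.

The space $W^n$ is spanned by the constant sequences and the *steps* $(w,\dots,w,0,\dots,0)$, which have between $1$ and $n-1$ leading entries. So there are steps $D_1,\dots,D_k$, with $i_1\le\dots\le i_k$ leading entries, such that $\widehat g(D_1,\dots,D_k)\ne0$.

Expand this value in the forms $f_P$. A nonzero term assigns to each $D_j$ its own position in $P$, and that position is at most $i_j$. Thus, some nonzero $f_P$ has $p_j\le i_j$ for all $j$.

Next, subtract a constant sequence from each $D_j$, so that it is supported after position $i_j$. The value of $\widehat g$ does not change. The same expansion now gives a nonzero $f_{P'}$ with $p'_j>i_j$ for all $j$.

*Step 2: These forms satisfy (10).* In the $z$th flattening of $f$, define groups $j=0,\dots,k$. Row group $j$ consists of the rows with at most $j$ arguments different from $a$. Column group $j$ consists of the columns with at most $k-j$ arguments different from $a$. The groups overlap, but repeating rows or columns does not affect the rank.

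By the minimality of $k$, row group $j$ and column group $j'$ form a zero block when $j<j'$. Writing $\mathbf M_{z,j}$ for the diagonal blocks, we obtain

$$\mathcal R(f)\ge\sum_{j=0}^k\sum_{z=0}^n\operatorname{rank}\mathbf M_{z,j}.$$

Put $p_0=p'_0=0$ and $p_{k+1}=p'_{k+1}=n+1$. The $j$th flattening of $f_P$ is a submatrix of $\mathbf M_{z,j}$ for $z=p_j$. The $j$th flattening of $f_{P'}$ is a submatrix of $\mathbf M_{z',j}$ for $z'=p'_{j+1}-1$.

By Step 1, $z'\ge p_{j+1}>z$ if $j<k$, and $z'=n\ge p'_k>z$ if $j=k$. The two flattenings thus contribute to different terms of the sum, which proves (10). ∎

*Proof of Corollary VIII.2.* Let $\mathbf T(w)$ and $\mathbf T'(w)$ be the combinations of the two tuples with coefficient vector $w$. Choose the least $n\ge1$ such that

$$f(w_1,\dots,w_n)=\operatorname{tr}[\mathbf T(w_1)\cdots\mathbf T(w_n)]-\operatorname{tr}[\mathbf T'(w_1)\cdots\mathbf T'(w_n)]$$

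is a nonzero form. For $0\le z,z'\le n$, pair the words of length $z$ with the words of length $n-z'$, through the trace difference of their concatenation. The blocks with $z<z'$ vanish, and the diagonal blocks are the flattenings of $f$. As in Appendix A, it follows that $\mathcal R(f)\le2m^2$.

Let $r=\lfloor\log_2(2m^2)\rfloor=\lfloor2\log_2m\rfloor+1$. Since $2^{r+1}>2m^2$, Lemma B.1 shows that $f$ is nonzero on some subspace spanned by $r$ vectors. By multilinearity, some word in these vectors has a nonzero trace difference. This difference is a polynomial in the $r$ vectors, so it is generically nonzero. The argument is equally valid over $\mathbb R$.

For sharpness, let $m=2^h$. Take $2h+1$ anticommuting complex involutions of size $m$, whose product is a nonzero scalar matrix [14], and compare them with their negatives. The trace of the product distinguishes the two tuples. On a hyperplane with non-isotropic normal, they are similar, by the conjugation used in Section VI. By continuity, their traces agree on every hyperplane, and so on any $2h$ combinations. ∎

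*Proof of Theorem VIII.1.* For part 1, fix any positive $w_1$, and set $\mathbf T(w)=\mathbf S(w_1)^{-1/2}\mathbf S(w)\mathbf S(w_1)^{-1/2}$. Define $\mathbf T'$ in the same way. These families are not orthogonally similar, so some trace distinguishes them, by Specht's criterion.

By the real version of Corollary VIII.2, some trace still distinguishes them on $\lfloor2\log_2m\rfloor+1$ further generic combinations. A congruence between the compressed sequences would become an orthogonal similarity after whitening, which is impossible. Fubini's theorem completes the proof.

For part 2, use the matrices of (4), which have size $m=16^h$, with $N=8h=2\log_2m$. Consider the two sequences

$$\mathbf I,\quad\mathbf I\pm\tfrac12\mathbf\Gamma_0,\quad\dots,\quad\mathbf I\pm\tfrac12\mathbf\Gamma_N.$$

Each contains $\mathbf I$ and generates the full matrix algebra, so it is irreducible. A congruence between them would be orthogonal and would negate every $\mathbf\Gamma_j$. This contradicts $\mathbf\Gamma_0\cdots\mathbf\Gamma_N=\mathbf I$, since $N+1$ is odd.

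A compression to $N+1$ matrices has the form $\alpha_j\mathbf I\pm\mathbf\Gamma(y_j)$, with $\alpha_j>0$ and $|y_j|\le\alpha_j/2$. The points $(\alpha_j,y_j)$ lie in a hyperplane of $\mathbb R^{N+2}$. Hence, there are a unit vector $\xi$ and a number $\kappa$ with $|\kappa|\le\frac12$ such that $y_j=\kappa\alpha_j\xi+y_j^\perp$, where $y_j^\perp\perp\xi$. Put

$$\mathbf\Phi=\frac{\mathbf\Gamma(\xi)-\kappa\mathbf I}{\sqrt{1-\kappa^2}}.$$

By (4),

$$\mathbf\Phi\big(\mathbf I+\kappa\mathbf\Gamma(\xi)\big)\mathbf\Phi^\top=\mathbf I-\kappa\mathbf\Gamma(\xi),\qquad\mathbf\Phi\,\mathbf\Gamma(y_j^\perp)\,\mathbf\Phi^\top=-\mathbf\Gamma(y_j^\perp).$$

Thus, $\mathbf\Phi$ is a congruence between the compressed sequences. ∎
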